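# On the number of particles needed by split-Gaussian importance distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study particle filter estimates of the likelihood of $T$ counts generated by a Poisson regression model with random-walk coefficients. Kokkala and Särkkä (2015) obtained bounded weights by splitting the Laplace approximation at its mode and widening one half. We show that the resulting estimate, divided by the true likelihood, tends to zero whenever the number of particles satisfies $\log N=o(\sqrt T)$. For a constant covariate, multinomial resampling at every step and $N\ge T^{30}$, the error in bits per count then has an arcsine limit law. We also determine how far the method can be improved. When particles move independently, no split-Gaussian importance distribution with finite weight variance gives a consistent estimate unless $N/(T\sqrt{\log T})\to\infty$, for any unbiased resampling scheme and any look-ahead. For a constant covariate, we attain this bound with bounded weights by moving the split point and resampling sparsely during runs of zeros.

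*Keywords:* Monte Carlo method; particle filter; lower bounds; Poisson regression; arcsine law.

## 1. INTRODUCTION

This paper studies the cost of making an importance distribution satisfy the usual convergence conditions for particle filters. These conditions ask for bounded weights (Crisan and Doucet, 2002) or finite weight moments (Mbalawata and Särkkä, 2016). They concern a fixed record of measurements, and do not say how many particles a long record needs.

We consider the time-varying Poisson regression

$$y_k\sim\text{Poisson}(\exp(\beta_k^{\mathsf T}x_k)),\qquad x_k\sim\mathcal N(x_{k-1},Q),\qquad k=1,\dots,T. \tag{1}$$

Throughout, $x_0\in\mathbb R^n$ is known, $Q$ is positive definite, and the covariates $\beta_k$ are deterministic, with norms bounded above and away from zero. The counts are generated by the model.

Kokkala and Särkkä (2015) showed that the Laplace approximation to the optimal importance distribution violates both conditions in such models. They restored bounded weights with a split-Gaussian distribution (Geweke, 1989), whose left half has the variance of the dynamic model. Pitt et al. (2013) derived related moment conditions. They also noted that a widened Gaussian may fit poorly near the mode, and proposed a two-component mixture.

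Under strong mixing and boundedness assumptions, the natural scale for likelihood estimation is $N\propto T$ (Cérou et al., 2011; Bérard et al., 2014). Model (1) does not satisfy those assumptions. Known lower bounds include that of Chatterjee and Diaconis (2018) for importance sampling without resampling, and the nearly logarithmic worst-case bound of Golowich et al. (2026) for filters without look-ahead. We know of no earlier result on the long-record cost of split-Gaussian distributions.

Our main contribution is to find the exact order, $T\sqrt{\log T}$, of the number of particles needed by the best split-Gaussian filter with finite weight variance. The lower bound holds in every dimension (Theorem 5), and the matching construction is for a constant covariate (Theorem 11).

Splitting at the mode is much more expensive. It fails whenever $\log N=o(\sqrt T)$, and Theorem 6 gives the limit law of the failure for a constant covariate. The unmodified Laplace filter, in contrast, succeeds once $\log N\ge C(\log T)^{3/2}$ (Theorem 13). Between these two scales, the filter without a convergence guarantee succeeds and its bounded-weight modification fails.

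## 2. PARTICLE FILTERS AND THEIR LIKELIHOOD ESTIMATES

We write $L=\log T$, $s_k=\beta_k^{\mathsf T}x_k$ and $v=\beta_k^{\mathsf T}Q\beta_k$. Positive constants $c,C$ depend only on the model, and $T$ is taken to be large. Let

$$g_y(s)=\frac{e^{ys-e^s}}{y!},\qquad f(y\mid x)=p(y_k=y\mid x_{k-1}=x),\qquad h_k(x)=p(y_{k+1:T}\mid x_k=x).$$

With $\varphi_z(x)=\mathcal N(z\mid x,Q)$ and $H(z)=p(y_{k+1:T}\mid x_{k+1}=z)$, we have

$$h_k(x)=\int\varphi_z(x)H(z)\,dz,\qquad \sum_{y_{k+1:T}}H(z)=1. \tag{2}$$

For $k=T$, we extend the walk by one step and set $H=1$. Finally, $K(u)=\#\{1\le k\le T:y_k>u\}$.

### 2.1 Particle filtering

A filter starts with $N$ particles at $x_0$, each of weight $\omega^i=1/N$. Step $k$ has three parts.

1. Replace $\sum_i\omega^i\delta_{x^i}$ by a random nonnegative measure with $N$ atoms and the same conditional expectation. Call its atoms the *parents*.
2. Conditionally independently, draw one child $x_k^i$ for each parent $x_{k-1}^i$ from a positive density $q^i$.
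3. Give each child the weight of its parent multiplied by
$$w=\frac{p(y_k\mid x_k^i)\,p(x_k^i\mid x_{k-1}^i)}{q^i(x_k^i)}.$$

Part 1 and the densities $q^i$ may depend on $T$, $N$, all of $y_{1:T}$ and the past of the algorithm. This covers adaptive resampling, no resampling, and auxiliary filters with look-ahead.

The final total weight $\hat Z$ estimates $Z=p(y_{1:T})$. Given the counts, induction shows that the weighted measure at step $k$ has expectation $p(x_k,y_{1:k})\,dx_k$. Moreover,

$$M_k=Z^{-1}\sum_i\omega_k^i\,h_k(x_k^i)$$

is a martingale through both resampling and moving, with $M_0=1$ and $M_T=\hat Z/Z$. We denote the normalized weighted measure by $\eta_k$.

**Definition 1.** (Consistency). A sequence of filters with $N=N(T)$ is *consistent* if $\hat Z/Z\to1$ in probability as $T\to\infty$. The probability is over both the counts and the algorithm.

**Definition 2.** (Split-Gaussian filter). A filter is *split-Gaussian* if, under every $q^i$, the law of $s_k$ consists of a left and a right half-Gaussian with a common centre, the *split point*. The two variances and the two positive masses are arbitrary. The filter has *finite weight variance* if always $\int w^2q^i<\infty$.

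This includes Gaussians and the continuous split normal of Villani and Larsson (2006). Bounded weights imply finite weight variance, and so does a finite weight moment of any order $p\ge2$.

All the specific filters below use the marginal construction of Kokkala and Särkkä (2015). They draw $s_k$ first, and then draw $x_k$ from the dynamic model conditioned on $s_k$. If $\beta_k$ is constant, the values $s_k^i$ and the weights form a filter for the scalar walk $s_k$. In that case we may assume $n=1$, $\beta_k=1$ and $Q=v$.

### 2.2 Properties of the Poisson regression model

Fix a parent $x$ and a count $y$, and put $m=\beta_k^{\mathsf T}x$. The optimal importance density of $s_k$ is $g_y(s)\mathcal N(s\mid m,v)/f(y\mid x)$. Its mode $\hat s$ and Laplace variance $P$ satisfy

$$\hat s-m=v(y-\lambda),\qquad \lambda=e^{\hat s},\qquad \kappa=1+v\lambda,\qquad P=v/\kappa. \tag{3}$$

By (3), $\hat s$ is a 1-Lipschitz function of $m$. It lies between $m$ and $\log y$ if $y\ge1$, and in $[\min(m,0)-v,\,m]$ if $y=0$. Put

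$$t=s-\hat s,\qquad \Lambda(t)=\lambda(e^t-1-t),\qquad U(t)=\Lambda(t)+t^2/(2v).$$

**Lemma 3.** (Optimal importance distribution).

(a) We have $g_y(s)\mathcal N(s\mid m,v)=G\,\mathcal N(t\mid0,v)e^{-\Lambda(t)}$, where $G\le\min\{1,2\sqrt\kappa f(y\mid x)\}$.

(b) We have $\Lambda(t)\ge\lambda t^2/(2+\max(-t,0))$. In particular, $U(t)\ge t^2/(3P)$ for $t\ge-1$.

(c) The optimal importance distribution gives $\{U\ge u\}$ probability at most $e^{-u}$.

*Proof.* The identity in (a) follows from (3), with $G=g_y(\hat s)e^{-(\hat s-m)^2/(2v)}\le1$. Integrating over $t<0$, where $\Lambda\le\lambda t^2/2$, gives $f\ge G/(2\sqrt\kappa)$.

Part (b) is clear for $t\ge0$. For $t<0$ it is the inequality $e^{-|t|}\ge(2-|t|)/(2+|t|)$.

For (c), suppose that $U$ reaches $u$ at distance $d$ on one side of zero. By convexity, the integral of $e^{-U}$ on that side is at least $(d/u)(1-e^{-u})$ before this point and at most $(d/u)e^{-u}$ after it. ∎

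**Lemma 4.** (Frequency of large counts). For every $\delta>0$ there is an $\epsilon>0$ such that $\Pr\{K(e^{\epsilon\sqrt T})\ge\epsilon T\}\ge1-\delta$ for all large $T$.

*Proof.* Let $d$ be a large integer. At any time $j\ge1$, we have $|x_j|\le d^{1/4}\sqrt j$ except with probability $C/\sqrt d$. On this event, each $k\in(dj,2dj]$ has $s_k>\sqrt j$ with conditional probability at least $1/3$. Hence, with conditional probability at least $1/5$, at least one sixth of these times have $s_k>\sqrt j$.

Apply this to $j=(2d)^i\lfloor T/(2d)^r\rfloor$ for $i=0,\dots,r-1$. All $r$ attempts fail with probability at most $(4/5)^r+Cr/\sqrt d$. Choose $r$ and then $d$ to make this less than $\delta/2$. Finally, with probability tending to one, $y_k\ge e^{s_k}/2$ at all the times selected. ∎

## 3. SPLIT-GAUSSIAN IMPORTANCE DISTRIBUTIONS FOR LONG RECORDS

### 3.1 Lower bounds

Finite weight variance forces the left half to be wide, so it rarely hits a narrow posterior. A split point close to the mode therefore loses posterior mass. A distant split point makes the right half inefficient. We accumulate these losses through Hellinger affinities, as in Kakutani (1948).

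**Theorem 5.** (Necessary number of particles). Consider any split-Gaussian filter with finite weight variance.

(a) Consistency requires $N/(T\sqrt{\log T})\to\infty$. If $N=o(T\sqrt{\log T})$, then $\hat Z/Z\to0$ in probability.

(b) Suppose that every importance distribution is Gaussian or is split at $\hat s$, and that $\log N=o(\sqrt T)$. Then for every $\delta>0$ there is an $\epsilon>0$ such that $\Pr\{\hat Z/Z\le e^{-\epsilon T}\}\ge1-\delta$ for all large $T$.

*Proof.* Put $Y=T^6$ in (a) and $Y=N^2T^6$ in (b). We examine the steps with $y=y_k>Y$.

*Step 1: the left half is wide.* By Jensen's inequality, the marginal importance density $q(s)$ satisfies
$$\int \frac{g_y(s)^2\,\mathcal N(s\mid m,v)^2}{q(s)}\,ds<\infty.$$
If the left variance were below $v/2$, the integrand would diverge as $s\to-\infty$. Thus $q(s)\le C$ to the left of the split point. For a Gaussian, this bound holds everywhere.

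*Step 2: the target is narrow.* Let $\gamma$ be the law with density $yg_y(s)$, and use the coordinate $u=\sqrt y\,(s-\log y)$. The density of $u$ is
$$c_y\exp\{-y(e^{u/\sqrt y}-1-u/\sqrt y)\},\qquad c_y\to(2\pi)^{-1/2}.$$
It is at least $ce^{-u^2/2}$ for $u\le1$, and $\gamma(e^{|u|})\le C$.

Let $\pi_x$ be the law of $x_k$ given $x_{k-1}=x$ and all the counts. Fix $C_1>1+\sup_k|\beta_k|$. Call $x$ *regular* if $|x|\le T$, $\log y\le C_1T$, and the $s_k$-marginal of $\pi_x$ is within $1/T$ of $\gamma$ in total variation. We claim that the true state satisfies

$$\Pr\{y_k>Y,\ x_{k-1}\text{ is not regular}\}\le Ce^{-cT}. \tag{4}$$

Indeed, the event $\mathcal E=\{|x_{k-1}|\le T,\ |x_{k+1}|\le T,\ y_k\le e^{C_1T}\}$ fails with probability at most $Ce^{-cT}$. Given $x_{k-1}$, $x_{k+1}$ and the counts, the density of $s_k$ is proportional to
$$g_y(s)\,\mathcal N\big(s\mid\beta_k^{\mathsf T}(x_{k-1}+x_{k+1})/2,\ v/2\big).$$
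On $\mathcal E$, this is $\gamma$ tilted by $\exp\{\theta u-u^2/(vy)\}$, with $|\theta|\le CT/\sqrt y\le C/T^2$. It is therefore within $C/T^2$ of $\gamma$. Averaging over $x_{k+1}$ adds at most $\Pr(\mathcal E^c\mid x_{k-1},y_{1:T})$. Markov's inequality now gives (4).

*Step 3: an undersampled interval.* For a regular parent $i$, write $\pi^i=\pi_{x^i_{k-1}}$. We find an interval $D_i$ of values of $u$ such that

$$q^i(D_i)\le\tfrac12\pi^i(D_i),\qquad \frac{Nq^i(D_i)}{\pi^i(D_i)^2}+\frac1{\pi^i(D_i)}\le V, \tag{5}$$

where $V=C(N+T)/\sqrt L$ in (a) and $V=C$ in (b).

For (a), put $a=\sqrt L/2$.

- If the split point has $u\le-a$, take $D_i=[0,1]$. Then $\pi^i(D_i)\ge c$, and $q^i(D_i)\le\sup_{\sigma>0}\sigma^{-1}e^{-a^2/(2\sigma^2)}\le1/a$.
- Otherwise take $D_i=[-a-1,-a]$. Then $\pi^i(D_i)\ge ce^{-(a+1)^2/2}-1/T\ge T^{-1/2}$. Step 1 gives $q^i(D_i)\le C/\sqrt y\le CT^{-3}$.

For (b), equation (3) gives $\lambda=y+O(T)$, so $\hat s$ has coordinate $u=o(1)$. Take $D_i=[-2,-1]$. Then $\pi^i(D_i)\ge c$ and $q^i(D_i)\le C/(NT^3)$. In each case (5) follows.

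*Step 4: the loss in one step.* Condition on the counts and on the algorithm up to the choice of parents. Moving the particles multiplies the martingale by
$$R=\sum_i\alpha_i\frac{\pi^i(x_k^i)}{q^i(x_k^i)},$$
where the $\alpha_i\propto\omega^ih_{k-1}(x_{k-1}^i)$ sum to one. Weighting the law of the children by $R$ amounts to choosing $i$ with probability $\alpha_i$ and drawing child $i$ from $\pi^i$ instead of $q^i$.

Suppose that the regular parents have $\alpha$-mass at least $1/2$. Define
$$S=\sum_{i\text{ regular}}\frac{\mathbf 1\{u^i\in D_i\}-q^i(D_i)}{\pi^i(D_i)}.$$
Independence and (5) give
$$\mathbb ES=0,\qquad \mathbb ES^2\le V,\qquad \mathbb E[RS]\ge\tfrac14,\qquad \mathbb E[RS^2]\le3V.$$
By the Cauchy–Schwarz inequality,
$$\tfrac1{16}\le(\mathbb E[(R-1)S])^2\le\mathbb E(\sqrt R-1)^2\;\mathbb E[(\sqrt R+1)^2S^2]\le16V(1-\mathbb E\sqrt R).$$
Thus $\mathbb E\sqrt R\le e^{-1/(256V)}$.

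*Step 5: the total loss.* Let $O$ be the event that irregular parents have $\alpha$-mass above $1/2$ at some step with $y_k>Y$. The martingale property, unbiasedness and (4) give
$$\mathbb E[M_T\mathbf 1_O]\le2\sum_k\Pr\{y_k>Y,\ x_{k-1}\text{ is not regular}\}\le Ce^{-cT}.$$
By Jensen's inequality, no move or resampling increases $\sqrt M$ in conditional expectation. Step 4 therefore yields

$$\mathbb E\big[\sqrt{M_T}\;e^{K(Y)/(256V)}\,\mathbf 1_{O^c}\big]\le1. \tag{6}$$

Lemma 4 and Markov's inequality now prove (b) and the second claim of (a).

Finally, suppose that $N=O(T\sqrt L)$ along a subsequence. Then $K(Y)/V$ is bounded away from zero with probability at least $1/2$. Consistency would force $\Pr(O)\to0$ and make the lower limit of the expectation in (6) exceed one. This proves the first claim of (a). ∎

### 3.2 Splitting at the mode

The importance density of Kokkala and Särkkä (2015, Definition 13) is $\mathcal N(t\mid0,v)$ for $t<0$ and $\mathcal N(t\mid0,P)$ for $t\ge0$. Its weight is

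$$w=\begin{cases}Ge^{-\Lambda(t)},&t<0,\\ G\kappa^{-1/2}e^{\lambda t^2/2-\Lambda(t)},&t\ge0.\end{cases} \tag{7}$$

By Lemma 3, $w\le\min\{1,2\sqrt\kappa f(y\mid x)\}$ everywhere, and $w\le2f(y\mid x)$ for $t\ge0$. The next theorem shows that every count well above $N^2$ halves the ratio $\hat Z/Z$.

**Theorem 6.** (Arcsine law). Let the covariate be constant. Use the above importance distribution, multinomial resampling at every step, and $T^{30}\le N\le e^T$. Then

$$K(N^2T^{16})-o_P(1)\le\log_2(Z/\hat Z)\le K(N^2T^{-16})+o_P(1). \tag{8}$$

If $2\log N/\sqrt{vT}\to\zeta\in[0,\infty)$ and $B$ is a standard Brownian motion, then

$$\frac1T\log_2\frac Z{\hat Z}\ \Rightarrow\ \int_0^1\mathbf 1\{B_r>\zeta\}\,dr. \tag{9}$$

For $\zeta=0$, the limit has distribution function $(2/\pi)\arcsin\sqrt u$ on $[0,1]$. For every $\zeta\in[0,\infty]$, the ratio $\hat Z/Z$ converges in law to a Bernoulli variable with success probability $\Pr\{|B_1|<\zeta\}$.

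*Proof.* Let $\hat p_k$ be the average of the $N$ incremental weights, so that $\hat Z=\prod_k\hat p_k$. Define
$$\bar p_k=\int f(y_k\mid x)\,\eta_{k-1}(dx),\qquad \bar Z_k=\prod_{j\le k}\bar p_j.$$
Let $\bar{\mathbb P}$ be the law under which each count is drawn from $\bar p_k$ and then passed to the filter. Its density with respect to the true law is $\bar Z_T/Z$.

*Step 1: the range of the particles.* Under $\bar{\mathbb P}$, the following statements hold except with probability $Ce^{-cT}$. All $NT$ standard normal variables that drive the moves have absolute value at most $2\sqrt T$. Also, by Markov's inequality, $\log y_k\le\max_i|x^i_{k-1}|+T$ for all $k$. The bounds on $\hat s$ after (3) then give, inductively,
$$|x_k^i|\le2T^2,\qquad \log y_k\le3T^2.$$
By (3), it follows that $\lambda=y+O(T^2)$. Below we condition on a measure $\eta_{k-1}$ carried by $[-2T^2,2T^2]$ and omit the exponentially small exceptions.

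*Step 2: the ratio $\bar Z_T/Z$ tends to one.* We use the usual telescoping into local errors (Del Moral, 2004), summed over all records. Let $\Phi_k$ be the exact prediction and Bayes update of $\eta_{k-1}$, and put
$$\varepsilon_k=\int|(\eta_k-\Phi_k)(\varphi_z)|\,dz\le2.$$
The sequence $\bar Z_k\eta_k(h_k)$ runs from $Z$ to $\bar Z_T$, with increments $\bar Z_k(\eta_k-\Phi_k)(h_k)$. Summing over the counts and using (2) gives

$$\mathbb E|\bar Z_T/Z-1|\le\sum_k\bar{\mathbb E}\varepsilon_k. \tag{10}$$

First fix $y\le T^{12}$. Let $\hat F(z)=N^{-1}\sum_iw^i\varphi_z(x_k^i)$, and let $F$ be its conditional mean. Normalization gives $\bar p_k\varepsilon_k\le2\|\hat F-F\|_1$. Since $w\le1$, the variance of $\hat F(z)$ is at most $CF(z)/N$. The function $F$ lies below a probability density with second moment $O(T^4)$, so $\int\sqrt F\le CT$ by Cauchy–Schwarz. Together, these counts contribute at most $CT^{13}/\sqrt N\le CT^{-2}$ to $\bar{\mathbb E}\varepsilon_k$.

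Now let $y>T^{12}$. Except with probability $2^{-N}$, some particle has $t\ge0$. Every such particle has $t\le2\sqrt{TP}\le T^{-2}$. Its weight is at least $e^{-CT^4}$, by (7) and the formula for $G$. A particle with $t<-T^{-2}$ has weight at most $e^{-cT^8}$, by Lemma 3(b).

Since $N\le e^T$, the measure $\eta_k$ has exponentially small mass outside $\log y\pm2T^{-2}$. The same holds for $\Phi_k$ by Lemma 3(c). Hence $\varepsilon_k\le CT^{-2}$.

The right side of (10) is thus $O(1/T)$. So $\bar Z_T/Z\to1$, and the total variation distance between $\bar{\mathbb P}$ and the true law tends to zero. It remains to compare $\hat p_k$ with $\bar p_k$ under $\bar{\mathbb P}$.

*Step 3: the individual factors.* Let $w'$ be $w$ times an indicator, and suppose that $w'\le Af(y\mid x)$ for a number $A$. Write $\mu'$ for its mean given $\eta_{k-1}$ and $y$. Then

$$\bar{\mathbb E}\frac{|N^{-1}\sum_iw'^{\,i}-\mu'|}{\bar p_k}\le\sqrt{\frac AN}\sum_y\sup_{|x|\le2T^2}f(y\mid x)\le CT^2\sqrt{\frac AN}. \tag{11}$$

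Here the sum is bounded by $\int\sup_{|x|\le2T^2}\mathcal N(s\mid x,v)\,ds$.

- For $y\le N^2T^{-16}$, apply (11) to the whole weight, with $A=CNT^{-8}$. This gives $\hat p_k/\bar p_k=1$ up to an error with absolute mean $O(T^{-2})$.
- For $y>N^2T^{-16}$, apply (11) to $w\mathbf 1\{t\ge0\}$, with $A=2$. We have $|\Lambda(t)-\lambda t^2/2|\le\lambda|t|^3$ for $|t|\le1$. Using this on $|t|\le\lambda^{-2/5}$, and Lemma 3(c) elsewhere, shows that $\{t\ge0\}$ has optimal probability $1/2+O(\lambda^{-1/5})$. The right half therefore contributes $1/2$ to $\hat p_k/\bar p_k$, up to an error with absolute mean $O(T^{-2})$.
- For $y>N^2T^{16}$, the left half is negligible. Some particle has $-(\log y)/\sqrt y\le t<0$ with probability at most $CN(\log y)/\sqrt y\le CT^{-6}$. By Lemma 3(c), particles further left contribute at most $e^{-c\log^2y}$ to $\hat p_k/\bar p_k$ in mean.

The errors sum to $o_P(1)$ over the $T$ steps. Multiplying the factors proves (8).

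*Step 4: the limit.* With probability tending to one, $|\log y_k-x_k|\le1$ whenever $\max(y_k,e^{x_k})\ge T$. Donsker's theorem shows that both bounds in (8), divided by $T$, converge jointly to the occupation time in (9). The case $\zeta=0$ is Lévy's arcsine law (see Mörters and Peres, 2010).

The rescaled maximum of the walk converges jointly with these bounds. If $\max B<\zeta$, both values of $K$ in (8) are zero in the limit, and if $\max B>\zeta$, both diverge. Since $\max_{[0,1]}B$ has the law of $|B_1|$, the last claim follows. ∎

### 3.3 Shifted split-Gaussian importance distribution

We now move the split point to the left, so that the narrow half covers almost all of the posterior.

**Definition 7.** (Shifted split). Fix $\kappa_0\ge3$ such that $3\sqrt{(\log\kappa)/\kappa}\le\min(e^{-1},v^{-1/2})$ for all $\kappa\ge\kappa_0$ and all steps. If $\kappa<\kappa_0$, draw $s_k$ from $\mathcal N(\hat s,v)$. Otherwise put
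$$a=3\sqrt{\log\min(\kappa,T)},\qquad b=a\sqrt P,$$
and use the split-Gaussian distribution with split point $\hat s-b$, left variance $v$, right variance $b^2$ and equal masses.

**Lemma 8.** (Shifted weights). For the shifted split, $w\le1$ everywhere. Moreover,

$$w\le C\sqrt{1+\log\min(\kappa,T)}\;f(y\mid x), \tag{12}$$

except on a set of optimal importance probability at most $T^{-3}$.

*Proof.* If $\kappa<\kappa_0$, then $w\le G$ and Lemma 3(a) applies. Otherwise $b\le1$ and $a\ge3$. For $t\ge-b$, Lemma 3(b) gives
$$w=\frac{Ga}{\sqrt\kappa}\exp\Big\{\frac{(t+b)^2}{2b^2}-U(t)\Big\}\le\frac{Ga}{\sqrt\kappa}\exp\Big\{1+\frac{t^2}{a^2P}-\frac{t^2}{3P}\Big\}\le\frac{eGa}{\sqrt\kappa}.$$
This implies both bounds.

For $t<-b$, we have $w\le Ge^{-U(-b)}\le G\min(\kappa,T)^{-3}\le1$. This gives (12) if $\kappa\le T$. If $\kappa>T$, then $U\ge3L$ on this half-line, and Lemma 3(c) applies. ∎

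To analyse long records, consider a filter whose importance distributions use only the parent and the current count, besides $k$ and $T$. Suppose that it resamples multinomially, and that $y_{1:k}$ determines whether it resamples after step $k$.

The resampling times divide the steps into *blocks*. In a block $j+1,\dots,k$, the filter draws $N$ independent paths $x_{j:k}$ starting from $\eta_j$. Let $W$ be the product of the incremental weights along a path, and let $\mathsf E$ denote expectation over one path. Then $M_k/M_j$ is the average of $N$ copies of
$$\xi=\frac{Wh_k(x_k)}{\mathsf E[Wh_k(x_k)]}.$$

Let $\tilde{\mathbb P}$ have density $M_T$ with respect to the true law. Under $\tilde{\mathbb P}$, each block can be generated by tagging one uniformly chosen path and weighting its law by $\xi$. The other paths are drawn as before. This is a blockwise form of the construction of Andrieu et al. (2010). Write $\xi^*$ for the tagged value of $\xi$.

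**Lemma 9.** (Tagged paths).

(a) Under $\tilde{\mathbb P}$, the counts have their true law. Given the counts, each tagged path has the law $p(x_{j:k}\mid y_{1:T})$.

(b) Let a block start after time $j$, and let $\mathcal G$ be a condition on its path and the counts. Given $y_{1:j}$ and the particles up to time $j$, the $\tilde{\mathbb P}$-mean of $\xi^*\mathbf 1_{\mathcal G}$ is

$$\sum_{y_{j+1:T}}\frac{\mathsf E[W^2h_k^2\mathbf 1_{\mathcal G}]}{\mathsf E[Wh_k]}, \tag{13}$$

where the endpoint $k$ is determined by the counts.

(c) If $N^{-1}\sum_{\rm blocks}\xi^*\to0$ in $\tilde{\mathbb P}$-probability, the filter is consistent.

*Proof.* Part (a) follows from the unbiasedness of the weighted measure. In (b), the future counts have conditional probability $\eta_j(h_j)=\mathsf E[Wh_k]$. Given these counts as well, the mean is $\mathsf E[\xi^2\mathbf 1_{\mathcal G}]$.

For (c), the mean of $M_k/M_j$ given the counts, the past and the tagged path is at most $1+\xi^*/N$. Hence
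$$\tilde{\mathbb E}\big[M_T\,e^{-\sum\xi^*/N}\big]\le1.$$
Also $\tilde{\mathbb E}[1/M_T]\le1$. For $\mathcal E=\{\sum\xi^*\le\epsilon N\}$, we obtain
$$\tilde{\mathbb E}[(M_T+M_T^{-1}-2)\mathbf 1_{\mathcal E}]\le e^\epsilon+1-2\tilde{\mathbb P}(\mathcal E)\to e^\epsilon-1.$$
Thus $M_T\to1$ under $\tilde{\mathbb P}$. The same holds under the true law, because $\Pr\{|M_T-1|\le\delta\}\ge\tilde{\mathbb P}\{|M_T-1|\le\delta\}/(1+\delta)$ for every $\delta>0$. ∎

We bound (13) using the $\chi^2$-information of a Gaussian channel. This quantity also governs smoothed empirical measures (Goldfeld et al., 2020).

**Lemma 10.** (Information in future counts). For a nonzero finite measure $\nu$, we have $\sum_{y_{k+1:T}}\nu(h_k^2)/\nu(h_k)\le C$ in each of the following cases.

(a) The measure $\nu$ is carried by a unit cube.

(b) The model is scalar, and $\nu$ is a multiple of a mixture of optimal importance distributions with a common count and with parents in a unit interval.

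*Proof.* By (2) and Cauchy–Schwarz,
$$h_k(x)^2\le\nu(h_k)\int\frac{\varphi_z(x)^2}{\nu(\varphi_z)}H(z)\,dz.$$
The sum is therefore at most $\int\nu(\varphi_z^2)/\nu(\varphi_z)\,dz$. In (a), the integrand is at most the supremum of $\varphi_z$ over the cube, whose integral is at most $C$.

In (b), the integrand is at most the supremum of the same ratio over the components of the mixture. For one component, this ratio is $\mathbb E\varphi_z(S)$, where $S$ has density proportional to $e^{-\Psi}$ and
$$\Psi(s)=U(s-\hat s)+(s-z)^2/(2v).$$
The mode $s_*$ of $S$ lies between $\hat s$ and $z$. Since $U''\ge1/v$, it satisfies $|z-s_*|\ge|z-\hat s|/2$. Integration by parts gives
$$1=\mathbb E[(S-s_*)\Psi'(S)]\ge(2/v)\,\mathbb E(S-s_*)^2.$$
Chebyshev's inequality now yields $\mathbb E\varphi_z(S)\le C/(1+(z-\hat s)^2)$. The modes $\hat s$ lie in a unit interval, so the supremum has integral at most $C$. ∎

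**Theorem 11.** (Optimality of the shifted split). Let the covariate be constant, and use the shifted split. Resample multinomially after every positive count, and whenever the current run of zeros has length $1,2,4,8,\dots$. If $N/(T\sqrt{\log T})\to\infty$, the filter is consistent.

*Proof.* Let $r_k$ be the length of the run of zeros ending at time $k$. For bookkeeping only, set $y_0=1$. Define
$$J_k=\begin{cases}[\log y_k-1,\ \log y_k+1],&y_k\ge T,\\ [-2L,\ 2L],&1\le y_k<T,\\ [-4L\sqrt{r_k},\ \log L+1],&y_k=0.\end{cases}$$

Poisson and Gaussian tail bounds give $\Pr\{x_k\notin J_k\}=O(T^{-2})$. To check the lower endpoint in the last case, note that every positive count has $x_j\ge-3L$, except with probability $T^{-2}$. Also, $x_k-x_{k-r}\ge-L\sqrt r$ for all $r$, except with probability $Te^{-cL^2}$. These estimates further give $\Pr\{y_{k-1}\ge T,\ y_k=0\}=O(T^{-2})$.

Call a path in a block ending at $k$ *good* if:

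- $x_{k-1}\in J_{k-1}$ and $x_k\in J_k$;
- its last weight satisfies (12);
- we do not have both $y_{k-1}\ge T$ and $y_k=0$.

By Lemmas 8 and 9(a), all tagged paths are good with $\tilde{\mathbb P}$-probability $1-O(1/T)$.

Consider a block starting after time $j$. Its length is at most $\ell_j=\max(1,r_j)$, and all its counts before the last are zero. We bound (13) for good paths by dividing the paths into classes and using $\sum a_i/\sum b_i\le\sum a_i/b_i$.

*Blocks ending in a zero.* There is only one such sequence of counts in the block, and it has good paths only if $y_j<T$. Classify the paths by the unit interval containing $x_k$. Since $W\le1$, Lemma 10(a) bounds each class by $C$. As $r_k\le2\ell_j$, the intervals meeting $J_k$ contribute at most
$$CL\sqrt{\ell_j}\le C(\ell_j+L^2).$$

*Blocks ending in a positive count.* Fix $k$ and $y_k=y\ge1$. Classify the paths by the interval $I=[i,i+1)$ containing $x_{k-1}$. The measure
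$$\nu(\cdot)=\mathsf E[W;\ x_{k-1}\in I,\ x_k\in\cdot\,]$$
is of the type in Lemma 10(b). The earlier weights are at most one, so $W$ is bounded by the right side of (12) on good paths. The class therefore contributes at most

$$C\sup_{x\in I}\sqrt{1+\log\min(\kappa,T)}\;f(y\mid x). \tag{14}$$

To sum over $y$, we use
$$\sum_{y\ge1}g_y(s)\le\min(1,e^s),\qquad \sum_{y\ge1}(1+\log y)g_y(s)\le2\log(1+e^s).$$
The second bound follows from $1+\log y\le2\log(1+y)$ and Jensen's inequality. Integrating against $\sup_{x\in I}\mathcal N(s\mid x,v)$ gives

$$\sum_{y\ge1}\sup_{x\in I}f(y\mid x)\le C\min(1,e^i),\qquad \sum_{y\ge1}(1+\log y)\sup_{x\in I}f(y\mid x)\le C\log(1+e^i). \tag{15}$$

Now sum (14) over $y$ and over the intervals meeting $J_{k-1}$.

- If $y_{k-1}\ge T$, there are at most three intervals, and the total is at most $C\sqrt L$.
- If $1\le y_{k-1}<T$, there are $O(L)$ intervals, and the total is at most $CL^{3/2}$.
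- If $y_{k-1}=0$, only $i\le\log L+1$ occurs. Since $\hat s\le\max(x,\log y)$, the square root in (14) is at most $C(\log L)(1+\log y)$. By (15), the total is at most $C(\log L)^3\le C\sqrt L$.

The first two cases require $k=j+1$, and the third allows at most $\ell_j$ values of $k$. Thus (13) is at most

$$C\ell_j\sqrt L+CL^2\,\mathbf 1\{y_j<T\}. \tag{16}$$

*Summing over the blocks.* The doubling schedule gives $\sum\ell_j\le2T+1$. Also,
$$\Pr\{1\le y_k<T\}\le\Pr\{|x_k|\le2L\}+O(T^{-2})\le CL/\sqrt k.$$
Direct jumps from $y_{k-1}\ge T$ to zero have probability $O(T^{-2})$, so the expected number of runs of zeros is $O(L\sqrt T)$. Each run contains $O(L)$ resampling times. The expected number of blocks with $y_j<T$ is therefore $O(L^2\sqrt T)$. Hence
$$\tilde{\mathbb E}\sum_{\rm blocks}\xi^*\mathbf 1_{\rm good}\le CT\sqrt L+CL^4\sqrt T=o(N),$$
and Lemma 9(c) completes the proof. ∎

The factor $\sqrt{\log T}$ is not forced by the model. A defensive mixture (Hesterberg, 1995; Pitt et al., 2013) goes below the bound of Theorem 5.

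**Corollary 12.** (Defensive mixture). In Theorem 11, replace the shifted split by $\mathcal N(\hat s,v)$ at zero counts and by $\frac12\mathcal N(\hat s,3P/2)+\frac12\mathcal N(\hat s,v)$ at positive counts. Then $N/(T\log\log T)\to\infty$ suffices for consistency.

*Proof.* At zero counts, $w\le1$. At positive counts, Lemma 3 gives $w\le CG/\sqrt\kappa$ for $t\ge-1$ and $w\le2Ge^{-\lambda/3}$ for $t<-1$. Hence $w\le Cf(y\mid x)$, and the square root disappears from (14). By the first bound in (15), we may replace $\sqrt L$ by $\log L$ in (16). ∎

**Theorem 13.** (Time-varying covariates). Consider model (1) in any dimension $n$, with multinomial resampling at every step. The shifted split is consistent if $N\ge T^{2n+2}$. The Laplace distribution $\mathcal N(\hat s,P)$ is consistent if $\log N\ge C_0(\log T)^{3/2}$, where $C_0$ depends only on the model.

*Proof.* Suppose that $w\le Af(y\mid x)$ outside a set of optimal importance probability $T^{-3}$. Call a one-step path good if this bound holds and $|x_{k-1}|,|x_k|\le T$. By Lemma 9(a), all tagged paths are good with probability tending to one.

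Classify the paths by the pair of unit cubes containing $x_{k-1}$ and $x_k$. For any unit cube $I$,
$$\sum_y\sup_{x\in I}f(y\mid x)\le\int\sup_{x\in I}\varphi_z(x)\,dz\le C.$$
Lemma 10(a) therefore bounds (13) by $CAT^{2n}$. By Lemma 9(c), it suffices that $N/(AT^{2n+1})\to\infty$.

For the shifted split, Lemma 8 gives $A=C\sqrt L$. For the Laplace distribution, $w\le2f(y\mid x)e^{\lambda t^2/2}$. On $\{U\le3L\}$ we have $|t|\le C\sqrt L$, so Lemma 3(b) gives $\lambda t^2\le CL^{3/2}$. By Lemma 3(c), we may take $A=\exp(CL^{3/2})$. ∎

## 4. NUMERIC ILLUSTRATION

The experiment of Kokkala and Särkkä (2015) has $Q=0.1I_2$ and final covariate $(1\ 4)^{\mathsf T}$. Holding this covariate fixed gives $v=1.7$. For $T=1000$, the limiting success probability in Theorem 6 equals $1/2$ at $N\approx10^6$ and $0.95$ at $N\approx4\times10^{17}$. In comparison, $T\sqrt{\log T}\approx2600$.

These figures are evaluations of the asymptotic formulas, not simulations. They lie outside the proved range $N\ge T^{30}$ and ignore constants and lower-order terms, so they only indicate the scales involved.

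## 5. CONCLUSION AND DISCUSSION

We have determined how far split-Gaussian importance distributions can be improved for likelihood estimation in random-walk Poisson regression. With finite weight variance, splitting at the mode fails whenever $\log N=o(\sqrt T)$, and every split requires $N/(T\sqrt{\log T})\to\infty$. For a constant covariate, the shifted split with a doubling resampling schedule attains the latter bound. Its weights are at most one, so it keeps the classical convergence guarantee.

The lower bounds come from the very large counts that a random walk produces, and we make no corresponding claim for stationary coefficients. They also use conditionally independent moves and the usual incremental weights. Thus they do not cover quasi-Monte Carlo moves, MCMC moves or marginal particle filters. For time-varying covariates, the optimal order remains open between the lower bound of Theorem 5 and the polynomial bound of Theorem 13.
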